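# The Contingent Derivative of the Perturbation Map in Convex Vector Optimization without Uniqueness or Lipschitz Stability of Solutions

Claude

*Autonomous unpublished manuscript*

## Preface

Consider a convex vector optimization problem with $n$ decision variables, $m$ parameters and $p$ differentiable objectives. Tanino expressed the contingent derivative of its perturbation map as the set of minimal values of the linearized problem. Two of his five hypotheses require the optimal decision to be unique and Lipschitz stable. Keeping only interiority, closedness and uniform minimality conditions in the parameter and objective spaces, we obtain an exact formula by enlarging the linearized feasible set in at most $n$ explicit steps.

The principal result concerns constraint maps with a Borel graph. At almost every efficient point, in the sense of $(m+p-1)$-dimensional measure, none of the five hypotheses has to be assumed and $\max\{0,n-p-3\}$ steps suffice. This number is best possible. In particular, the original formula holds almost everywhere for all such problems if and only if $n\le p+3$.

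## Contents

1. Introduction
2. Convexity assumption and expansion of the tangent cone
3. Contingent derivative at a uniformly minimal point
4. Contingent derivative at almost every minimal point
5. Sharpness of the number of expansion steps
6. Conclusion

References

## 1. Introduction

The problems studied here have the form

$$P\text{-minimize } f(x,u)\quad\text{subject to } x\in X(u)\subset R^n. \tag{1.1}$$

The parameter $u$ ranges over $R^m$ with $m\ge1$, and $f$ takes values in $R^p$. The objective space is ordered by a pointed closed convex cone $P\ne\{0\}$, which may have empty interior. For $S\subset R^p$ let $\operatorname{Min}_PS=\{y\in S\mid (S-y)\cap(-P)=\{0\}\}$, and put

$$Y(u)=f(X(u),u),\qquad W(u)=\operatorname{Min}_PY(u),\qquad \tilde X(u,y)=\{x\in X(u)\mid f(x,u)=y\}. \tag{1.2}$$

The perturbation map $W$ plays the part of the optimal value function of scalar optimization. Its contingent derivative $DW(\hat u,\hat y)$ is the map whose graph is the contingent cone to $\operatorname{graph}W$ at $(\hat u,\hat y)$.

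For convex problems with differentiable $f$, Tanino ([15], Theorem 5.3) proved the formula

$$DW(\hat u,\hat y)(u)=\operatorname{Min}_P\big[\nabla_xf(\hat x,\hat u)\,DX(\hat u,\hat x)(u)+\nabla_uf(\hat x,\hat u)\,u\big]\quad\text{for all }u\in R^m \tag{1.3}$$

under these hypotheses:

- (T1) $\hat u\in\operatorname{int}(\operatorname{dom}Y)$;
- (T2) $\hat y$ is normally $P$-minimal in $Y(\hat u)$ (see Definition 3.1);
- (T3) $X$ has closed values near $\hat u$;
- (T4) $\tilde X(\hat u,\hat y)=\{\hat x\}$;
- (T5) $\tilde X$ is upper pseudo-Lipschitzian at $(\hat u,\hat y,\hat x)$.

Given (T4), condition (T5) says that $\|x-\hat x\|\le M\|(u,y)-(\hat u,\hat y)\|$ for some constant $M$, whenever $x\in\tilde X(u,y)$ and $(u,y,x)$ is near $(\hat u,\hat y,\hat x)$.

The relation between $DW$ and $DY$ was studied further by Shi [13] and by Kuk, Tanino and Tanaka [5]. Proto-differentiability is treated in [7] and coderivatives in [1]. Luc, Soleimani-damaneh and Zamani [8] introduced uniform efficiency and obtained semi-differentiability of $W$ without convexity. To pass from $DY$ to $DX$, one usually adds a condition that bounds the difference quotients of the decisions. For instance, the recent chain rule of Bao and Cao ([2], Proposition 3.6) assumes that $\nabla_xf$ sends no nonzero linearized feasible direction into $-P$.

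We determine what holds for convex problems when no such condition is imposed. Section 2 defines formulas $(F_0),(F_1),\dots$, of which $(F_0)$ is (1.3). All of them use only $\nabla f(\hat x,\hat u)$ and $DX(\hat u,\hat x)$. The results are as follows.

- Suppose that (T1) holds, that $\hat y$ is uniformly minimal, and that $Y(u)+P$ is closed near $\hat u$. Then $(F_j)$ holds for every optimal $\hat x$ and every $j\ge n-\operatorname{rank}\nabla_xf(\hat x,\hat u)$. This contains Tanino's theorem (Theorem 3.1).
- Suppose only that $\operatorname{graph}X$ is a Borel set. Then $(F_j)$ with $j=\max\{0,n-p-3\}$ holds at almost every point of $\operatorname{graph}W$, for every optimal $\hat x$ (Theorem 4.1).
- If $\operatorname{graph}X$ is closed, then (1.3) itself holds almost everywhere, in all dimensions, after almost every linear perturbation of $f$ along a fixed direction in $P$ (Theorem 4.2).
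- The two bounds on $j$ are attained by problems with linear $f$, at points satisfying (T1)–(T4) (Theorem 5.1).

Theorem 3.1 combines known techniques, which are credited where they are used. The main contribution is Theorem 4.1 together with its sharpness.

## 2. Convexity assumption and expansion of the tangent cone

The following is assumed in every statement of the paper.

**Convexity Assumption (CA)**

(1) The set $C=\operatorname{graph}X\subset R^m\times R^n$ is nonempty and convex.

(2) The function $f$ is differentiable and $P$-convex on $R^n\times R^m$. The latter means that $\{(x,u,y)\mid y\in f(x,u)+P\}$ is convex.

We write $T_S(z)$ for the contingent cone to $S$ at $z$, and $N_S(z)$ for its negative polar. For convex $S$, the cone $T_S(z)$ is the closure of the cone generated by $S-z$. For a convex cone $K$ we put $\operatorname{lin}K=K\cap(-K)$. The negative polar of $P$ is $P^o$. Its interior consists of the vectors $\mu$ with $\langle\mu,q\rangle<0$ for all $q\in P\setminus\{0\}$.

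Let

$$d=m+p,\qquad \Pi=\{0\}\times P\subset R^d,\qquad F(u,x)=(u,f(x,u)),\qquad G=F(C)+\Pi .$$

Thus $G$ is the graph of $Y+P$, and it is convex by (CA). Since $\operatorname{Min}_P(S+P)=\operatorname{Min}_PS$ for every $S$,

$$\operatorname{graph}W=G\setminus\big(G+(\Pi\setminus\{0\})\big). \tag{2.1}$$

For $\hat z=(\hat u,\hat y)\in\operatorname{graph}W$ and $\hat x\in\tilde X(\hat z)$, we use the notation

$$\hat w=(\hat u,\hat x),\quad A=F'(\hat w),\quad L=\ker A,\quad T=T_G(\hat z),\quad T(u)=\{y\mid (u,y)\in T\}.$$

Here $L=\{0\}\times\ker\nabla_xf(\hat x,\hat u)$, so $\dim L=n-\operatorname{rank}\nabla_xf(\hat x,\hat u)$.

**Definition 2.1.** Define closed convex cones by

$$K_0=T_C(\hat w),\qquad K_{j+1}=\operatorname{cl}\big(K_j-(K_j\cap L)\big). \tag{2.2}$$

Let $D_jX(\hat u,\hat x)$ be the map with graph $K_j$, and let

$$Z_j(u)=\nabla_xf(\hat x,\hat u)\,D_jX(\hat u,\hat x)(u)+\nabla_uf(\hat x,\hat u)\,u ,$$

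so that $\operatorname{graph}Z_j=AK_j$. The *formula with $j$ expansion steps* is

$$DW(\hat u,\hat y)(u)=\operatorname{Min}_PZ_j(u)\quad\text{for all }u\in R^m. \tag{$F_j$}$$

**Remark 2.1.** One step allows a feasible direction to be reversed if, to first order, it changes neither the parameter nor the objective. This is the conic expansion of Luo, Sturm and Zhang, which is dual to the facial reduction of Borwein and Wolkowicz [3]; see [16]. Lemma 2.2 below is the usual dimension count for that procedure.

We need two closedness criteria for closed convex cones $K$ and $K'$ ([11], Theorem 9.1 and Corollary 9.1.3). The image $AK$ is closed if $K\cap\ker A$ is a subspace. The sum $K+K'$ is closed if $K\cap(-K')=\{0\}$.

**Lemma 2.1.** For every $j$ we have $AK_j\subset AK_{j+1}\subset\operatorname{cl}(AK_j)$ and $T=\operatorname{cl}(AK_j+\Pi)$. If $T\cap(-\Pi)=\{0\}$, then $T=\operatorname{cl}(AK_j)+\Pi$.

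(Proof). The first inclusions follow from (2.2), so it is enough to treat $j=0$. Differentiability gives $AK_0\subset T$. Also $\Pi\subset T$, and $T$ is a closed convex cone. Hence $\operatorname{cl}(AK_0+\Pi)\subset T$.

In the other direction, $P$-convexity gives $F(w)-F(\hat w)\in A(w-\hat w)+\Pi$ for all $w$. Thus $G-\hat z\subset AK_0+\Pi$, and equality follows. The last assertion comes from the second closedness criterion. ∎

**Lemma 2.2.** If $AK_j$ is not closed, then

$$\dim(L\cap\operatorname{lin}K_0)\le\dim L-j-1 . \tag{2.3}$$

In particular, $AK_j$ is closed for $j\ge\dim L$.

(Proof). If $K_i\cap L$ were a subspace for some $i\le j$, then $AK_i$ would be closed, and $AK_j=AK_i$ by Lemma 2.1. So none of these cones is a subspace, and

$$L\cap\operatorname{lin}K_i\subsetneq\operatorname{span}(K_i\cap L)\subset L\cap\operatorname{lin}K_{i+1}\qquad(i=0,\dots,j).$$

These are $j+1$ strict inclusions between subspaces of $L$. ∎

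## 3. Contingent derivative at a uniformly minimal point

This section deals with one prescribed point $\hat z=(\hat u,\hat y)$ of $\operatorname{graph}W$.

**Definition 3.1.** 1) The point $\hat y$ is *normally $P$-minimal* if $N_{Y(\hat u)+P}(\hat y)\subset\operatorname{int}P^o\cup\{0\}$.

2) It is *uniformly $P$-minimal* if there is a convex cone $Q$ with $P\setminus\{0\}\subset\operatorname{int}Q$ such that

$$(Y(u)-y)\cap(-\operatorname{int}Q)=\emptyset\quad\text{for all }(u,y)\in\operatorname{graph}W\text{ near }\hat z. \tag{3.1}$$

3) The map $W$ is *semi-differentiable* at $\hat z$ if, whenever $y\in DW(\hat z)(u)$, $t_k\downarrow0$ and $u^k\to u$, there are $y^k\to y$ with $\hat y+t_ky^k\in W(\hat u+t_ku^k)$ for large $k$.

The first notion is from [15], and the second is a version of the uniform efficiency of [8]. Since $\operatorname{int}Q+P\subset\operatorname{int}Q$, we may replace $Y(u)$ by $Y(u)+P$ in (3.1).

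**Lemma 3.1.** Under (T1) and (T2), the point $\hat y$ is uniformly $P$-minimal.

(Proof). Let $(\lambda,\mu)$ be a unit normal to $G$ at $\hat z$. Then $\mu\in N_{Y(\hat u)+P}(\hat y)$, and $\mu\neq0$ by (T1). Hence $\mu\in\operatorname{int}P^o$.

Let $P_1$ be a compact convex base of $P$. Limits of normals are normals. By compactness, there is therefore $\varepsilon>0$ such that $\langle\mu,q\rangle\le-2\varepsilon$ for all $q\in P_1$ and all unit normals $(\lambda,\mu)$ to $G$ at points near $\hat z$.

Let $Q$ be the cone generated by the $\varepsilon$-neighborhood of $P_1$. Each $(u,y)\in\operatorname{graph}W$ near $\hat z$ is a boundary point of $G$, so it has such a normal. The corresponding $\mu$ is nonpositive on $Y(u)-y$ and positive on $-\operatorname{int}Q$. This proves (3.1). ∎

**Theorem 3.1.** Assume the following three conditions:

(1) $\hat u\in\operatorname{int}(\operatorname{dom}Y)$;

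(2) $\hat y$ is uniformly $P$-minimal;

(3) $Y(u)+P$ is closed for all $u$ near $\hat u$.

Then $W$ is semi-differentiable at $\hat z$. For every $\hat x\in\tilde X(\hat z)$ and every $j\geq 0$, the formula $(F_j)$ holds if and only if $AK_j+\Pi$ is closed. In particular, it holds for all

$$j\ge n-\operatorname{rank}\nabla_xf(\hat x,\hat u).$$

(Proof). Parts a)–c) identify $DW$ in the objective space, along the lines of [15] and [8].

a) Let $t_k\downarrow0$ and $u^k\to u$, and put

$$S_k=\big(Y(\hat u+t_ku^k)+P-\hat y\big)/t_k .$$

Every cluster point of a sequence $y^k\in S_k$ lies in $T(u)$. We claim that every $y\in T(u)$ is the limit of such a sequence.

By (1), the cone generated by $G-\hat z$ projects onto $R^m$. Its relative interior therefore meets $\{u\}\times R^p$, and its section at $u$ is dense in $T(u)$ ([11], Theorem 6.6 and Corollary 6.5.1). Since the set of limits is closed, we may assume that $\hat z+t(u,y)\in G$ for some $t>0$. After decreasing $t$, we also have $\hat u+tu\in\operatorname{int}(\operatorname{dom}Y)$.

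A map with convex graph is lower semicontinuous at interior points of its domain ([15], Lemma 2.3). So there are $y^k\to y$ with $\hat z+t(u^k,y^k)\in G$ for large $k$. By convexity, $y^k\in S_k$ once $t_k\le t$.

b) Let $y\in DW(\hat z)(u)$. For suitable $t_k$ and $u^k$ there are $y^k\in\operatorname{Min}_PS_k$ with $y^k\to y$. Suppose that $\bar y\in T(u)$ and $y-\bar y\in P\setminus\{0\}$. By a), there are $\bar y^k\in S_k$ with $\bar y^k\to\bar y$. Then $y^k-\bar y^k\in\operatorname{int}Q$ for large $k$, contrary to (3.1). Hence $y\in\operatorname{Min}_PT(u)$. The case $(u,y)=(0,0)$ gives

$$T\cap(-\Pi)=\{0\}. \tag{3.2}$$

c) Let $y\in\operatorname{Min}_PT(u)$, and let $t_k\downarrow 0$ and $u^k\to u$ be arbitrary. Choose $y^k\in S_k$ with $y^k\to y$.

The diameters of the convex sets $S_k\cap(y^k-P)$ tend to zero. Otherwise there would be $\delta>0$ and, along a subsequence, vectors $q^k\in P$ with $\|q^k\|=\delta$ and $y^k-q^k\in S_k$. A cluster point $q$ would satisfy $y-q\in T(u)$, contrary to the minimality of $y$.

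By (3), these sets are compact for large $k$. Fix $\mu\in\operatorname{int}P^o$. A maximizer of $\langle\mu,\cdot\rangle$ on $S_k\cap(y^k-P)$ belongs to $\operatorname{Min}_PS_k$, and these maximizers converge to $y$. Together with b), this proves semi-differentiability and

$$DW(\hat z)(u)=\operatorname{Min}_PT(u). \tag{3.3}$$

d) If $AK_j+\Pi$ is closed, then $T(u)=Z_j(u)+P$ by Lemma 2.1, and (3.3) gives $(F_j)$.

Conversely, assume $(F_j)$ and let $y\in T(u)$. The closed convex set $T(u)\cap(y-P)$ has recession cone $T(0)\cap(-P)=\{0\}$. It is therefore compact and contains a point of $\operatorname{Min}_PT(u)$. Thus

$$T(u)\subset\operatorname{Min}_PT(u)+P\subset Z_j(u)+P ,$$

so $AK_j+\Pi=T$ is closed.

Finally, if $j\ge\dim L$, then $AK_j+\Pi=T$ by (3.2) and Lemmas 2.1 and 2.2. ∎

**Remark 3.1.** Theorem 3.1 contains Tanino's theorem. Condition (2) follows from Lemma 3.1. Condition (3) follows from (T1), (T3) and (T4) by Proposition 4.1 of [15], which only needs $\tilde X(\hat z)$ to be bounded.

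Now let $\xi\in K_0\cap L$. Take $t_k\downarrow 0$ and $\xi^k\to\xi$ with $\hat w+t_k\xi^k\in C$. Then $F(\hat w+t_k\xi^k)-\hat z=o(t_k)$, so (T4) and (T5) force $\xi=0$. Hence $K_j=K_0$ for all $j$, and every $(F_j)$ is (1.3).

**Remark 3.2.** The conditions that have been removed fail in very simple cases. Let $X(u)=R^n$ with $n\ge p$. At every minimal point, $\mu^{\top}\nabla_xf=0$ for some $\mu\ne0$. Then $K_0\cap L=L\ne\{0\}$, so (T4) and (T5) never hold together. Under the assumptions of Theorem 3.1, however, (1.3) holds in this case, and more generally whenever $K_0$ is polyhedral, because $AK_0$ is then closed.

Condition (2) cannot simply be omitted. In the second example of Remark 5.4 in [15], conditions (1) and (3) hold and $L=\{0\}$, but (1.3) fails.

## 4. Contingent derivative at almost every minimal point

We now drop the three conditions of Theorem 3.1. On $\operatorname{graph}W$, "almost every" refers to the Hausdorff measure $\mathcal H^{d-1}$, where $d-1=m+p-1$.

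**Definition 4.1.** A point $z\in\operatorname{graph}W$ is *regular* if $N_G(z)$ is a single ray, generated by a vector $\nu=(\lambda,\mu)$ with $\mu\in\operatorname{int}P^o$.

At a regular point, $T$ is the half-space $\{\zeta\mid\langle\nu,\zeta\rangle\le0\}$. Hence (3.2) holds, and

$$\operatorname{Min}_PT(u)=\{y\mid (u,y)\in\nu^\perp\}. \tag{4.1}$$

Fix a unit vector $e_0\in P$. Put $e=(0,e_0)$ and $H=e^\perp\subset R^d$, and define a convex function on $H$ by

$$v(h)=\inf\{s\mid h+se\in G\}.$$

Let $\Omega$ be the interior of its domain in $H$.

Suppose that $z=h+se$ is regular. Since $\langle\nu,e\rangle<0$, the normal $\nu$ provides an affine minorant of $v$ with value $s$ at $h$. So $v$ is proper and $v(h)=s$. A vector $\gamma\in H$ is a subgradient at $h$ exactly when $\gamma-e\in N_G(z)$, so the subgradient is unique. Therefore $h\in\Omega$ and $v$ is differentiable at $h$ ([11], Theorem 25.1). It follows that

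$$T=\{b+se\mid b\in H,\ s\ge\langle\nabla v(h),b\rangle\}. \tag{4.2}$$

When regular points exist, the map $h\mapsto h+v(h)e$ is locally bi-Lipschitz from $\Omega$ onto a relatively open part of the boundary $\partial G$ that contains all of them. Null sets correspond under this map.

**Lemma 4.1.** If $C$ is a Borel set, then almost every $z\in\operatorname{graph}W$ is regular and satisfies $DW(z)(u)=\operatorname{Min}_PT(u)$ for all $u$.

(Proof). a) By (2.1), $\operatorname{graph}W$ is a difference of two analytic sets, so it is measurable. It lies in the relative boundary of $G$, because $e$ is parallel to the affine hull of $G$. If $\operatorname{int}G=\emptyset$, that relative boundary is null and there is nothing to prove.

Assume $\operatorname{int}G\neq\emptyset$. Then $\mathcal H^{d-1}$ is a Radon measure on $\partial G$, and almost every point of $\partial G$ has exactly one unit normal. Every normal $(\lambda,\mu)$ satisfies $\mu\in P^o$. Call a unit normal *degenerate* if $\mu\notin\operatorname{int}P^o$. The points of $\partial G$ with a degenerate normal form a closed set. To prove that almost every point is regular, it therefore suffices to show that each nonempty compact set $E\subset\operatorname{graph}W$ of such points is null.

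b) Let $\omega$ be the compact set of degenerate normals to $G$ at points of $E$. For a compact convex set $M$ with interior points, let $\tau(M)$ be the set of points of $M$ at which $M$ has a normal in $\omega$. The number $\mathcal H^{d-1}(\tau(M))$ is the value at $\omega$ of the surface area measure of $M$. The surface area measure of a Minkowski sum expands into mixed area measures, which are nonnegative ([12], Sections 4.2 and 5.1). Consequently

$$\mathcal H^{d-1}(\tau(M))\le\mathcal H^{d-1}(\tau(M+\varepsilon\Theta)) \tag{4.3}$$

for every nonempty compact convex set $\Theta$ and every $\varepsilon>0$.

Take for $M$ the convex hull of $E$ and a closed ball contained in $G$. Take for $\Theta$ a compact convex base of $\Pi$ contained in the unit ball. For $\nu\in\omega$ we have

$$\max_M\langle\nu,\cdot\rangle=\max_G\langle\nu,\cdot\rangle,\qquad \max_\Theta\langle\nu,\cdot\rangle=0 .$$

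Thus $\tau(M)$ is a compact subset of $\partial G$ containing $E$, and $\tau(M+\varepsilon\Theta)$ is contained in

$$V_\varepsilon=\{z\in\partial G\mid\operatorname{dist}(z,\tau(M))\le\varepsilon\}.$$

Since $M\subset G$, the set $M+\varepsilon\Theta$ is disjoint from $E$ by (2.1). Hence (4.3) gives

$$\mathcal H^{d-1}(\tau(M))\le\mathcal H^{d-1}(V_\varepsilon)-\mathcal H^{d-1}(E).$$

As $\varepsilon\downarrow0$, the sets $V_\varepsilon$ have finite measure and decrease to $\tau(M)$. So $E$ is null.

c) Let $\Omega_0$ be the set of $h\in\Omega$ for which $h+v(h)e$ is a regular point. Almost every $h\in\Omega_0$ is a Lebesgue density point of $\Omega_0$, and then $T_{\Omega_0}(h)=H$. Near $z=h+v(h)e$, the set $\operatorname{graph}W$ lies in the graph of $v$ and contains the part of that graph over $\Omega_0$. Since $v$ is differentiable at $h$, we get $T_{\operatorname{graph}W}(z)=\nu^\perp$. Now apply (4.1). ∎

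Part b) is related to Larman's theorem [6] that the relative boundaries of the proper faces of a convex body cover a null part of its surface. The argument above does not require $G$ to be closed.

**Lemma 4.2.** If $\hat z$ is regular and $AK_j+\Pi\neq T$, then

$$\dim(L\cap\operatorname{lin}K_0)\le n-p-j-1 .$$

(Proof). By Lemma 2.1, $T=\operatorname{cl}(AK_j)+\Pi$, so $AK_j$ is not closed. By Lemma 2.2, it suffices to prove that $A$ is surjective, for then $\dim L=n-p$.

Suppose that $A^\top\nu'=0$ with $\nu'\ne0$. Lemma 2.1 shows that $N_G(\hat z)$ consists of the vectors that are nonpositive on both $AK_0$ and $\Pi$. Since $\mu\in\operatorname{int}P^o$, we have $\nu+\varepsilon\nu'\in N_G(\hat z)$ for small $|\varepsilon|$. By regularity, $\nu'$ is a multiple of $\nu$. Thus the range of $A$ lies in $\nu^\perp$.

Now $\nu^\perp\subset\operatorname{cl}(AK_j)+\Pi$ and $\Pi\cap\nu^\perp=\{0\}$, so $\operatorname{cl}(AK_j)=\nu^\perp$. A convex set that is dense in a finite-dimensional subspace equals that subspace. Hence $AK_j$ is closed, a contradiction. ∎

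The next lemma uses the Morse–Sard theorem for d.c. functions, stated by Landis and proved in full by Pavlica and Zajíček [10]:

*If $g$ is a difference of two convex functions on $R^2$, then $g(\{a\mid g'(a)=0\})$ has Lebesgue measure zero.*

The theorem also holds on open convex subsets of $R^2$, because a finite convex function there agrees near each point with a finite convex function on the plane. It holds in one variable by adding a dummy variable. The use of d.c. maps to parametrize singular points follows Zajíček [18].

**Lemma 4.3.** Let $\Sigma\subset R^N$ be convex and let $\ell$ be a linear function on $R^N$. Let $\Sigma'$ be the set of $w\in\Sigma$ such that $\operatorname{lin}T_\Sigma(w)$ has dimension at most two and lies in $\ker\ell$. Then $\ell(\Sigma')$ has Lebesgue measure zero.

(Proof). We may assume $\ell\ne0$. Let $w\in\Sigma'$, $\Lambda=\operatorname{lin}T_\Sigma(w)$ and $i=\dim\Lambda<N$. After permuting coordinates, we can write

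$$w=(a,b)\in R^i\times R^{N-i},\qquad \Lambda=\{(\alpha,J\alpha)\mid\alpha\in R^i\}$$

for some matrix $J$. The cone $N_\Sigma(w)$ spans $\Lambda^\perp=\{(-J^\top q,q)\mid q\in R^{N-i}\}$. So the set of $q$ with $(-J^\top q,q)\in N_\Sigma(w)$ has interior points. It therefore contains a basis $q_1,\dots,q_{N-i}$ of rational vectors.

Define concave functions on $R^i$ by

$$\psi_l(a')=\sup\{\langle q_l,b'\rangle\mid(a',b')\in\Sigma\}.$$

The normal inequality gives $\psi_l(a')\le\langle q_l,b\rangle+\langle J^\top q_l,a'-a\rangle$, with equality at $a'=a$. A vector $\gamma$ is a supergradient of $\psi_l$ at $a$ exactly when $(-\gamma,q_l)\in N_\Sigma(w)$, and this forces $\gamma=J^\top q_l$. Hence $a$ lies in the interior $O$ of the projection of $\Sigma$ to $R^i$. Moreover, $\psi_l$ is finite on $O$ and differentiable at $a$, with gradient $J^\top q_l$.

Define $\beta:O\to R^{N-i}$ by the equations $\langle q_l,\beta(a')\rangle=\psi_l(a')$. Then $\beta(a)=b$ and $\beta'(a)=J$. The function $g(a')=\ell(a',\beta(a'))$ is a difference of convex functions on $O$, and

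$$g(a)=\ell(w),\qquad g'(a)\alpha=\ell(\alpha,J\alpha)=0\quad\text{for all }\alpha.$$

The function $g$ is determined by $i$, the permutation and the rational basis. So only countably many functions $g$ occur as $w$ ranges over $\Sigma'$. For $i=0$, each of them has a single value. For $i=1,2$, each has a null set of critical values. ∎

**Theorem 4.1.** Let $\operatorname{graph}X$ be a Borel set. Then, for $\mathcal H^{m+p-1}$-almost every $(\hat u,\hat y)\in\operatorname{graph}W$, the formula $(F_j)$ holds for every $\hat x\in\tilde X(\hat u,\hat y)$ and every

$$j\ge\max\{0,\,n-p-3\}.$$

In particular, (1.3) holds almost everywhere if $n\le p+3$.

(Proof). Let $j=\max\{0,n-p-3\}$. By Lemmas 2.1 and 4.1, it suffices to show that almost every regular point satisfies $AK_j+\Pi=T$ for all $\hat x$. We may assume that regular points exist.

a) Fix a basis $b_1,\dots,b_{d-1}$ of $H$. Where $v$ is differentiable, put

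$$\zeta_i(h)=b_i+\langle\nabla v(h),b_i\rangle e .$$

For $w\in C$ put $\Lambda(w)=\operatorname{lin}T_C(w)$. Let $B_i$ be the set of points $h\in\Omega$ at which $v$ is differentiable and for which some $w\in C$ satisfies

$$F(w)=h+v(h)e,\qquad \dim\big(\Lambda(w)\cap\ker F'(w)\big)\le2,\qquad \zeta_i(h)\notin F'(w)\Lambda(w). \tag{4.4}$$

Suppose that $\hat z=h+v(h)e$ is regular and that $AK_j+\Pi\ne T$ for some $\hat x$. By (4.2), the vectors $e$ and $\pm\zeta_i(h)$ generate the convex cone $T$. Hence $\zeta_i(h)\notin A(\operatorname{lin}K_0)$ for some $i$. By Lemma 4.2, the point $w=\hat w$ then satisfies (4.4), and $h\in B_i$. It remains to prove that each $B_i$ is null.

b) We first check measurability. The normal cone map of $\operatorname{cl}C$ has a closed graph, so it has a sequence of Borel selections that is dense in each of its values. By Gram–Schmidt orthogonalization, the orthogonal projector onto $\Lambda(w)=N_C(w)^\perp$ is a Borel function of $w$. The last two conditions in (4.4) are thus rank conditions on Borel matrix functions of $(h,w)$. So $B_i$ is the projection of a Borel set, and it is Lebesgue measurable.

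By Fubini's theorem, it is enough to show that $B_i$ meets every line $h_0+Rb_i$ in a null set.

c) Fix $h_0\in H$. By (CA), the set

$$\Sigma=\{(t,s,w)\in R\times R\times C\mid h_0+tb_i+se\in F(w)+\Pi\}$$

is convex, and $s\ge v(h_0+tb_i)$ on $\Sigma$.

Let $h=h_0+tb_i\in B_i$ and take $w$ as in (4.4). Then $(t,v(h),w)\in\Sigma$. Every tangent vector $(\dot t,\dot s,\xi)$ to $\Sigma$ at this point satisfies

$$\xi\in T_C(w),\qquad \dot t\,b_i+\dot s\,e-F'(w)\xi\in\Pi,\qquad \dot s\ge\dot t\,\langle\nabla v(h),b_i\rangle .$$

Suppose that its negative is also tangent. Since $\Pi$ is pointed, we obtain

$$\xi\in\Lambda(w),\qquad \dot s=\dot t\,\langle\nabla v(h),b_i\rangle,\qquad F'(w)\xi=\dot t\,\zeta_i(h).$$

The last condition in (4.4) forces $\dot t=0$. Hence $\dot s=0$ and $\xi\in\Lambda(w)\cap\ker F'(w)$.

Thus $\operatorname{lin}T_\Sigma(t,v(h),w)$ has dimension at most two, and the linear function $\ell(t,s,w)=t$ vanishes on it. By Lemma 4.3, the set $\{t\mid h_0+tb_i\in B_i\}$ is null. ∎

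**Remark 4.1.** The theorem gives no information when $\operatorname{graph}W$ is itself null. This cannot happen near a point satisfying (T1)–(T4). Near such a point, the proof of Lemma 3.1 shows that all unit normals to $G$ have $\mu\in\operatorname{int}P^o$; in particular, $G$ has interior points. The sections of $G$ are closed by Remark 3.1, so they agree with those of $\operatorname{cl}G$. Hence $\operatorname{graph}W$ coincides locally with the hypersurface $\partial G$.

In higher dimensions, the expansion steps can be avoided by perturbing the objective linearly, in the spirit of the genericity result in [4]. We use Mignot's theorem [9] in the following form:

*Almost every point of the domain of a maximal monotone operator on a Euclidean space is an interior point of the domain at which the operator is single-valued and differentiable.*

Differentiability here means that the first-order expansion holds for all values of the operator at nearby points.

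**Theorem 4.2.** Let $\operatorname{graph}X$ be closed. For $q\in R^n$ put $f_q(x,u)=f(x,u)+\langle q,x\rangle e_0$, and let $W_q$ be the corresponding perturbation map. For Lebesgue almost every $q$, the problem with objective $f_q$ satisfies (1.3) at almost every point of $\operatorname{graph}W_q$, for every optimal $\hat x$.

(Proof). A subscript $q$ marks objects of the perturbed problem. Let $u_h$ denote the $R^m$-component of $h\in H$. The set

$$\{(h,x,s)\mid (u_h,x)\in C,\ h+se\in F(u_h,x)+\Pi\}$$

is nonempty, closed and convex. It is stable under increasing $s$, and it contains no line in the $s$-direction because $-e\notin\Pi$. So it is the epigraph of a closed proper convex function $\varphi$ on $H\times R^n$. We have

$$\varphi_q(h,x)=\varphi(h,x)+\langle q,x\rangle,\qquad v_q(h)=\inf_x\varphi_q(h,x).$$

Define

$$\Psi(h,q)=\{(\gamma,-x)\mid(\gamma,-q)\in\partial\varphi(h,x)\}=\{(\gamma,-x)\mid(\gamma,0)\in\partial\varphi_q(h,x)\}.$$

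The graph of $\Psi$ is the image of the graph of $\partial\varphi$ under a linear bijection that preserves the pairing between argument and value. Hence $\Psi$ is maximal monotone. By Fubini's theorem, for almost every $q$, the points $h$ such that $(h,q)$ is exceptional in Mignot's theorem form a null set. Fix such a $q$.

Let $h+v_q(h)e$ be a regular point with $h$ outside that null set. Let $\hat x$ be an optimal decision for it, and put $\gamma=\nabla v_q(h)$. Since $\varphi_q(h,\hat x)=v_q(h)$, we have $(\gamma,-\hat x)\in\Psi(h,q)$.

For $b\in H$ and small $t>0$, Mignot's theorem provides $(\gamma_t,-x_t)\in\Psi(h+tb,q)$ such that $(x_t-\hat x)/t$ converges as $t\downarrow0$. The point $x_t$ minimizes $\varphi_q(h+tb,\cdot)$. Therefore $(u_h+tu_b,x_t)\in C$ and

$$h+tb+v_q(h+tb)e\in F_q(u_h+tu_b,x_t)+\Pi .$$

Subtract $h+v_q(h)e=F_q(u_h,\hat x)$, divide by $t$ and let $t\downarrow0$. This gives $b+\langle\gamma,b\rangle e\in AK_0+\Pi$ for the perturbed problem. By (4.2), $AK_0+\Pi=T$, and Lemma 4.1 completes the proof. ∎

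## 5. Sharpness of the number of expansion steps

Let $m$, $p$ and $P$ be arbitrary, and let $n>p$. Both examples of this section come from one construction.

Choose $\mu\in\operatorname{int}P^o$ with $\langle\mu,e_0\rangle=-1$, and let $V=\mu^\perp\subset R^p$. Identify $R^n$ with $R\times R^{n-p}\times V$ and write $x=(s,\xi,\eta)$. Let $E$ be a compact metric space, let $\theta:E\to[0,1]$ be continuous and surjective, and let $g:E\to R^{n-p}$ be continuous. Define

$$\begin{aligned}
C_0&=\operatorname{conv}\{(\theta(a),\theta(a)^2,g(a))\mid a\in E\},\\
X(u)&=\{(s,\xi,\eta)\mid(u_1,s,\xi)\in C_0\},\qquad f(x,u)=se_0+\eta .
\end{aligned} \tag{5.1}$$

The graph of $X$ is closed and convex, and $f$ is linear of rank $p$. The domain of $Y$ is given by $0\le u_1\le1$, and on it

$$Y(u)+P=\{y\mid-\langle\mu,y\rangle\ge u_1^2\},\qquad W(u)=u_1^2e_0+V .$$

So (T1)–(T3) hold at every point of $\operatorname{graph}W$ with $0<\hat u_1<1$. At these points,

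$$DW(\hat u,\hat y)(u)=2\hat u_1u_1e_0+V . \tag{5.2}$$

The next lemma delays the expansion by a chain of inequalities, much as in Sturm's example for linear matrix inequalities [14].

**Lemma 5.1.** Let $\hat t\in(0,1)$ have exactly one preimage $\hat a$ under $\theta$, and put $\rho_0(a)=|\theta(a)-\hat t|$. Let $\kappa_1,\dots,\kappa_r$, with $r\ge1$, be linear functions on $R^{n-p}$. Assume that the functions $\rho_i(a)=\kappa_i(g(a)-g(\hat a))$ satisfy, for $i=1,\dots,r$,

(1) $\rho_i\ge0$ on $E$;

(2) $\rho_{i-1}(a)=o(\rho_i(a))$ as $a\to\hat a$.

Then (T1)–(T4) hold at every $(\hat u,\hat y)\in\operatorname{graph}W$ with $\hat u_1=\hat t$, but

$$Z_j(u)\cap DW(\hat u,\hat y)(u)=\emptyset\quad\text{whenever }j<r\text{ and }u_1\ne0 .$$

In particular, $(F_j)$ fails for $j<r$.

(Proof). The affine function $(t,s,\xi)\mapsto s-2\hat tt+\hat t^2$ takes the value $\rho_0(a)^2$ at the generator of $C_0$ indexed by $a$. This value is zero only for $a=\hat a$. Hence $(\hat t,\hat t^2,g(\hat a))$ is the only point of $C_0$ over $(\hat t,\hat t^2)$, which proves (T4).

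For every $\varepsilon>0$ there is $M_\varepsilon\geq 0$ such that

$$\rho_{i-1}\le\varepsilon\rho_i+M_\varepsilon\rho_0^2\quad\text{on }E\qquad(i=1,\dots,r). \tag{5.3}$$

Indeed, (2) gives this on an open neighborhood of $\hat a$. On the compact complement, $\rho_0$ is bounded away from zero and all the $\rho_i$ are bounded.

For a direction $(u,s,\xi,\eta)$, write $\sigma=s-2\hat tu_1$, $\kappa_0=|u_1|$, and $\kappa_i=\kappa_i(\xi)$ for $i\geq 1$. For $1\le l\le r$, let $\Gamma_l$ be the closed convex cone defined by

$$\sigma\ge0,\qquad\kappa_i\ge0,\qquad\kappa_{i-1}\le\varepsilon\kappa_i+M_\varepsilon\sigma\qquad(1\le i\le l,\ \varepsilon>0).$$

By (1), (5.3) and convexity, $C-\hat w\subset\Gamma_r$. Hence $K_0\subset\Gamma_r$.

Here $L=\{(0,0,\xi,0)\}$. A vector of $\Gamma_l\cap L$ has $\sigma=0$, and letting $\varepsilon\downarrow0$ gives $\kappa_0=\dots=\kappa_{l-1}=0$. For $l\ge2$, subtracting such a vector changes none of the quantities that define $\Gamma_{l-1}$. Thus

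$$\Gamma_l-(\Gamma_l\cap L)\subset\Gamma_{l-1}.$$

By induction, $K_j\subset\Gamma_{r-j}\subset\Gamma_1$ for $j<r$.

On $\Gamma_1$, the equality $\sigma=0$ implies $u_1=0$. So, for $j<r$ and $u_1\neq0$, every element $se_0+\eta$ of $Z_j(u)$ has $s>2\hat tu_1$. Comparison with (5.2) finishes the proof. ∎

**Theorem 5.1.** Let $m$, $p$ and $P$ be given.

1) If $n>p$, there are a problem of the form (5.1) and a point satisfying (T1)–(T4) at which $(F_j)$ fails for every $j<n-p=n-\operatorname{rank}\nabla_xf$.

2) If $n\ge p+4$, there is a problem of the form (5.1) with the following property. At every point of $\operatorname{graph}W$ for which $\hat u_1$ is not a dyadic rational, (T1)–(T4) hold and $(F_j)$ fails for every $j<n-p-3$. These points have full measure in the hypersurface $\operatorname{graph}W$.

(Proof). 1) Take $E=[0,1]$, $\theta(a)=a$, $\hat a=1/2$ and

$$g_i(a)=|a-1/2|^{1/(i+1)}\qquad(i=1,\dots,n-p).$$

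Lemma 5.1 applies with $r=n-p$ and $\kappa_i(\xi)=\xi_i$.

2) We map a three-dimensional Cantor set onto an interval, following the idea of Whitney's example [17].

a) For $\alpha\in\{0,1\}^{\mathbb N}$ and $0<\beta\le2/5$, let $\pi_\beta(\alpha)=\sum_{l\ge1}\alpha_l\beta^l$. If $\alpha$ and $\hat\alpha$ first differ in place $l$, then

$$\tfrac13\beta^l\le|\pi_\beta(\alpha)-\pi_\beta(\hat\alpha)|\le\tfrac53\beta^l, \tag{5.4}$$

and the difference has the sign of $\alpha_l-\hat\alpha_l$.

Write $\pi=\pi_{2/5}$. The map $\pi(\alpha)\mapsto\pi_\beta(\alpha)$ is continuous and increasing on a Cantor set. Extend it affinely across the gaps to a continuous increasing function $\gamma_\beta$ on $[0,2/3]$, and let $\phi_\beta$ be a primitive of $\gamma_\beta$. Put

$$\Delta_\beta(\alpha,\hat\alpha)=\phi_\beta(\pi(\alpha))-\phi_\beta(\pi(\hat\alpha))-\pi_\beta(\hat\alpha)\big(\pi(\alpha)-\pi(\hat\alpha)\big).$$

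This is the integral of $|\gamma_\beta-\gamma_\beta(\pi(\hat\alpha))|$ over the interval between $\pi(\hat\alpha)$ and $\pi(\alpha)$. If the two sequences first differ in place $l$, then

$$\tfrac1{18}(2\beta/5)^l\le\Delta_\beta(\alpha,\hat\alpha)\le3\,(2\beta/5)^l. \tag{5.5}$$

The upper bound follows from (5.4). For the lower bound, the interval contains the gap whose endpoints are coded by the common initial segment followed by $0111\dots$ and by $1000\dots$. This gap has length $\frac13(2/5)^l$. Across it, $\gamma_\beta$ is affine and increases by at least $\frac13\beta^l$. So the gap alone contributes at least $\frac1{18}(2\beta/5)^l$ to the integral.

b) Let $E=(\{0,1\}^{\mathbb N})^3$, with elements $a=(a^1,a^2,a^3)$, and define

$$\theta(a)=\sum_{l\ge1}(a^1_l+2a^2_l+4a^3_l)\,8^{-l}.$$

This is the expansion in base $8$. It maps $E$ continuously onto $[0,1]$, and a number that is not a dyadic rational has exactly one preimage.

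Put $r=n-p-3$ and choose $5/16<\beta_1<\dots<\beta_r\le2/5$. Define $g:E\to R^{3+r}=R^{n-p}$ by

$$g(a)=\Big(\pi(a^1),\ \pi(a^2),\ \pi(a^3),\ \sum_{k=1}^3\phi_{\beta_1}(\pi(a^k)),\ \dots,\ \sum_{k=1}^3\phi_{\beta_r}(\pi(a^k))\Big).$$

c) Suppose that $\theta(\hat a)$ is not a dyadic rational. For $i=1,\dots,r$, the nonnegative function

$$\rho_i(a)=\sum_{k=1}^3\Delta_{\beta_i}(a^k,\hat a^k)$$

is a linear function of $g(a)-g(\hat a)$, with coefficients depending only on $\hat a$. For $a\ne\hat a$, let $l$ be the first place in which some component of $a$ differs from that of $\hat a$. The definition of $\theta$ and (5.5) give

$$\rho_0(a)\le8\cdot8^{-l},\qquad \tfrac1{18}(2\beta_i/5)^l\le\rho_i(a)\le9\,(2\beta_i/5)^l .$$

We have $l\to\infty$ as $a\to\hat a$, and $1/8<2\beta_1/5<\dots<2\beta_r/5$. Hence $\rho_{i-1}=o(\rho_i)$ for $i=1,\dots,r$, and Lemma 5.1 applies. ∎

**Remark 5.1.** The smallest case of part 2) is $m=p=1$, $n=5$. It is a scalar problem with a linear objective, a compact convex constraint graph and the optimal value $u^2$ on $[0,1]$. For all but countably many parameter values, the solution is unique, yet the linearized problem does not attain the derivative of the optimal value in any nonzero direction. Thus even analyticity of the value function cannot replace the dimension bound in Theorem 4.1.

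## 6. Conclusion

For convex problems with differentiable objectives, the contingent derivative of the perturbation map can be computed from first-order data at any one optimal decision, without uniqueness or Lipschitz stability of that decision. Under the interiority, uniform minimality and closedness conditions of Theorem 3.1, at most $n-\operatorname{rank}\nabla_xf$ expansion steps are needed. When the constraint graph is Borel, $\max\{0,n-p-3\}$ steps suffice at almost every minimal point, with none of those conditions assumed. Both bounds are attained. Consequently, the unmodified formula (1.3) holds almost everywhere for all such problems exactly when $n\le p+3$.
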